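\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{A short proof of asymptotic normality for the cycle-count test in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense subgraph is hard to detect when the degrees of a network vary widely. Yuan and Wen proposed a test that compares the squared density of triangles with the density of 6-cycles, and showed by a martingale argument that its null limit is standard normal. In this paper, we give a short and elementary proof of their theorem. One bound on overlapping cycles shows that the 6-cycle count is concentrated and that the triangles behave as if they were independent. The only limit theorem needed is L\'evy's continuity theorem. The assumptions are also weaker: they involve the second and fourth power sums of the weights, instead of all power sums up to the twelfth. The same bound proves the consistency of the test and corrects the expansion stated for it under the alternative.
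\end{abstract}

\end{frontmatter}

\section{Introduction}

A planted community in a network is a set of nodes that are linked to each other unusually often. Before searching for one, it is natural to test whether one is present. This problem was studied in \cite{AV14} for homogeneous random graphs and in \cite{BCHV21}, by a scan test, for inhomogeneous ones. Yuan and Wen \cite{YW21} introduced a statistic $T_n$ that depends only on the numbers of 3-cycles and 6-cycles and is computable in polynomial time. Their main theorem states that $T_n$ is asymptotically standard normal under the null hypothesis. Its proof, the only one we know of, expands both counts in centered edge variables and computes nine second moments. It then verifies the conditional variance and Lindeberg conditions of a martingale central limit theorem.

Several related limit theorems are known. Gao and Lafferty \cite{GL17} and Jin, Ke and Luo \cite{JKL18} proved asymptotic normality for tests that compare cycles with paths. For constant weights they require an edge probability $o(n^{-2/3})$, whereas \cite{YW21} allows $o(n^{-1/2})$. Recently, Zhang, Feng and Hu \cite{ZFH26} treated triangles in the sparse $\beta$-model by the Malliavin--Stein method. Their result gives a rate and reaches denser graphs, but it needs estimates of five sums of discrete gradients and an extra condition on the heterogeneity. The Chen--Stein method is a classical tool for Poisson approximation of subgraph counts \cite{BHJ92}, and it was applied to cycles in rank-one graphs of bounded average degree in \cite{BDU21,L24}. None of these works treats $T_n$.

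In this paper, we prove the theorem of Yuan and Wen from one observation: if two distinct cycles share an edge, their union has two vertices of degree three. This bounds the expected number of overlapping pairs for every cycle length at once, with no case analysis. For 6-cycles the bound is used in Chebyshev's inequality. For triangles it bounds the error made when the characteristic function is built up one triangle at a time. No expansion in centered edges, martingale, fourth moment of a count or Stein equation is needed.

The individual tools are classical. Factorizing a characteristic function one summand at a time, with an error controlled by pairs, is Newman's method for associated variables \cite{N80,N84}; see \cite{BK00} for related Poisson bounds. Grouping pairs of subgraphs by their union is standard \cite[Chapter 3]{JLR00}, and the approximation of the mean cycle count by a trace appears in \cite{JKL18}. Our contribution is the reduction of the whole theorem to a single overlap bound. All the estimates we use are proved below.

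\section{The Model and Main Result}

We recall the setting of \cite{YW21}. Let $W=(W_1,\dots,W_n)$ be deterministic nonnegative weights, let $a\geq b\geq0$, and let $Z_1,\dots,Z_n$ be independent Bernoulli variables with mean $r$. All parameters may depend on $n$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $Z$, its entries above the diagonal are independent, with
\[
\mathbb{P}(A_{ij}=1\mid Z)=W_iW_j\,\frac{b+(a-b)Z_iZ_j}{n}.
\]
The hypotheses are $H_0:a=b$ and $H_1:a>b$. Put $p_0=a/n$. Under $H_0$ the edges are independent and have probabilities $p_0W_iW_j$.

Write $(n)_k=n(n-1)\cdots(n-k+1)$, and for $k\geq3$ let
\[
U_k=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}.
\]
Thus $U_k$ is $2k$ times the number of $k$-cycles, and $\widehat C_k=U_k/(n)_k$ is their density. The cycle-count statistic is
\begin{equation}\label{stat}
T_n=\frac{\sqrt{\binom n3}\,\big(\widehat C_3^2-\widehat C_6\big)}{2\widehat C_3^{3/2}}
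=\frac{U_3^2-\kappa_nU_6}{2\sqrt6\,U_3^{3/2}},
\end{equation}
where $\kappa_n=(n)_3^2/(n)_6=1+O(1/n)$. We set $T_n=0$ if there is no triangle.

Let $\theta_i=\sqrt{p_0}\,W_i$ and $s_m=\sum_i\theta_i^m$. Our standing assumption is
\begin{equation}\label{cond}
d:=s_2=p_0\|W\|_2^2\to\infty,\qquad \eps:=s_4=p_0^2\|W\|_4^4\to0.
\end{equation}
We always take $n$ so large that $\eps\leq1\leq d$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
s_3^2\leq\eps d,\qquad 1/n\leq\eps/d^2.
\end{equation}
In particular, $s_2$, $s_3$ and $s_4$ are all at most $d$.

\subsection{Rationale of the Proof}

For a $k$-cycle $\alpha$ of the complete graph, let $I_\alpha$ be the indicator that all its edges are present. Write $\alpha\sim\beta$ if $\alpha$ and $\beta$ are distinct $k$-cycles with a common edge. The dependence between cycles is measured by the sum over ordered pairs
\[
\Delta_k=\sum_{\alpha\sim\beta}\E[I_\alpha I_\beta].
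\]

\begin{Proposition}\label{overlap}
Let $\Omega$ be a symmetric matrix with $0\leq\Omega_{ij}\leq\theta_i\theta_j$ for all $i,j$. Suppose the edges $\{i,j\}$, $i<j$, are independent with probabilities $\Omega_{ij}$. Then, with constants depending only on $k$,
\[
\E U_k=\tr\Omega^k+O(\eps d^{k-2}),\qquad \Delta_k=O(\eps d^{2k-3}).
\]
\end{Proposition}

Edge-disjoint cycles are independent and $\E U_k\leq\tr\Omega^k\leq d^k$. Hence
\[
\Var U_k=O(\E U_k+\Delta_k)=O(d^k+\eps d^{2k-3}),
\]
which is $O(d^3)$ for $k=3$ and $o(d^9)$ for $k=6$. Also $(\kappa_n-1)\tr\Omega^6=O(\eps d^4)$ by \eqref{cs}. So Chebyshev's inequality gives, uniformly in $\Omega$,
\begin{equation}\label{conc}
U_3=\tr\Omega^3+O_p(d^{3/2}),\qquad
\kappa_nU_6=\tr\Omega^6+o_p(d^{9/2}).
\end{equation}
Under $H_0$ the denominator of $T_n$ has order $d^{9/2}$, so only the fluctuation of the triangle count matters. There are about $d^3/6$ triangles and only $o(d^3)$ overlapping pairs, which is why this fluctuation is normal.

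\subsection{Main Results}

\begin{Theorem}\label{null}
Suppose \eqref{cond} holds. Under $H_0$, $T_n$ converges in distribution to $N(0,1)$.
\end{Theorem}

This contains Theorem 2.2 of \cite{YW21}, whose assumptions are
\begin{equation}\label{YW}
\begin{gathered}
1\ll\|W\|_k^k\leq c_1\|W\|_2^2\leq c_2n\quad(3\leq k\leq12),\\
1\ll np_0\ll\sqrt n,\qquad 1\ll p_0\|W\|_2^2.
\end{gathered}
\end{equation}
Here $x\ll y$ means $x=o(y)$. Indeed, \eqref{YW} gives $d\to\infty$ and $\eps\leq c_2np_0^2\to0$.

The estimates \eqref{conc} also determine the power. Let $\rho=b/a$ and
\begin{align*}
\lambda_n&=\big[\rho(1-\rho)r(1-r)\big]^3d^{3/2},\\
\tau(x)&=\rho^3+3\rho^2(1-\rho)x^2+(1-\rho)^2(1+2\rho)x^3.
\end{align*}
This $\lambda_n$ is the signal parameter of \cite[Theorem 2.3]{YW21}, written in our notation. On $[0,1]$ we have $\rho^3\leq\tau(x)\leq\tau(1)=1$.

\begin{Theorem}\label{alt}
Suppose \eqref{cond} holds and $\lambda_n\to\infty$. Under $H_1$,
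\[
T_n=\frac{\lambda_n}{\sqrt{6\,\tau(r)^3}}\,\big(1+o_p(1)\big).
\]
In particular, the power tends to one at every fixed significance level.
\end{Theorem}

\begin{Remark}
Theorem \ref{alt} proves the assertion of \cite[Theorem 2.3]{YW21} that the test is consistent when $\lambda_n\to\infty$. The two other assertions made there do not hold as printed.

The first is that $T_n=\lambda_n+O_p(1)$. Take $W_i=1$, $r=1/2$ and $a=2b=n^{1/4}$. Then \eqref{YW} holds, $\lambda_n\to\infty$ and $\tau(r)=9/32$, so $T_n/\lambda_n\to128/(27\sqrt3)\neq1$ in probability.

The second is that, when $a$ and $b$ have the same order, $\lambda_n\to\infty$ is equivalent to $r^2(a-b)\|W\|_2^2/n\to\infty$. This fails for $W_i=1$, $r=1/2$, $a=n^{1/4}$ and $a-b=n^{1/16}$, where $\lambda_n\to0$. By the definition of $\lambda_n$, the equivalent condition is $r^2(1-r)^2(a-b)^2\|W\|_2^2/(na)\to\infty$.
\end{Remark}

\subsection{An example}

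Consider the power-law weights $W_i=(n/i)^\gamma$ with $0\leq\gamma<1/4$. Both $\|W\|_2^2$ and $\|W\|_4^4$ have order $n$, so Theorem \ref{null} applies in the whole range $1\ll np_0\ll\sqrt n$. These weights satisfy the bound on $\|W\|_{12}^{12}$ in \eqref{YW} only when $\gamma<1/12$.

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{overlap}}

The difference $\tr\Omega^k-\E U_k$ is the sum of $\Omega_{i_1i_2}\cdots\Omega_{i_ki_1}$ over the tuples with a repeated index. Each term lies between $0$ and $\theta_{i_1}^2\cdots\theta_{i_k}^2$. Choosing two positions that coincide, we see that the sum is at most $\binom k2\eps d^{k-2}$.

Now let $\alpha\sim\beta$ and $F=\alpha\cup\beta$. The common edges form a nonempty proper subset of the cycle $\alpha$, hence a union of vertex-disjoint paths. Take one of these paths. Each of its two ends meets two edges of $\alpha$ and two of $\beta$, with exactly one in common, and so has degree $3$ in $F$. There are at most $2k-4$ other vertices in $F$, each of degree $2$, $3$ or $4$. By \eqref{cs}, the expected number of copies of $F$ in the random graph is therefore at most
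\[
\sum_{f:V(F)\to\{1,\dots,n\}}\ \prod_{v\in V(F)}\theta_{f(v)}^{\deg v}
=\prod_{v\in V(F)}s_{\deg v}\leq s_3^2\,d^{2k-4}\leq\eps d^{2k-3}.
\]
The number of isomorphism types of $F$ is bounded in terms of $k$, and so is the number of pairs $(\alpha,\beta)$ with a given union. Hence $\Delta_k=O(\eps d^{2k-3})$.
\qed

\subsection{Proof of Theorem \ref{null}}

Under $H_0$ we take $\Omega=\theta\theta^{\top}$, so that $\tr\Omega^k=d^k$. Let
\[
V_n=\frac{U_3}{d^3},\qquad Y_n=\frac{U_3-d^3}{\sqrt{6d^3}}.
\]
By \eqref{conc}, $V_n\to1$ in probability and $\kappa_nU_6=d^6+o_p(d^{9/2})$. Factoring $U_3^2-d^6$ in \eqref{stat} gives
\[
T_n=\frac{V_n+1}{2V_n^{3/2}}\,Y_n+o_p(1).
\]
The factor in front of $Y_n$ tends to one in probability, so it remains to prove the following lemma.

\begin{Lemma}\label{clt}
Under $H_0$ and \eqref{cond}, $Y_n$ converges in distribution to $N(0,1)$.
\end{Lemma}

\begin{proof}
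Number the triangles of the complete graph $1,\dots,m$. Let $I_j$ be their indicators, $\pi_j=\E I_j$ and $S_j=I_1+\dots+I_j$, with $S_0=0$. For real $t$, put $\phi_j=\E e^{\ii tS_j}$ and $w=e^{\ii t}-1$. Then $|w|\leq|t|$ and $\operatorname{Re}w\leq0$. Since $e^{\ii tI_j}=1+wI_j$,
\begin{equation}\label{step}
\phi_j=(1+w\pi_j)\phi_{j-1}+w\,\E\big[(I_j-\pi_j)e^{\ii tS_{j-1}}\big].
\end{equation}
Let $N_j=\sum_{l<j,\ l\sim j}I_l$. The variable $S_{j-1}-N_j$ involves no edge of triangle $j$, so it is independent of $I_j$. Therefore
\begin{align*}
\big|\E\big[(I_j-\pi_j)e^{\ii tS_{j-1}}\big]\big|
&=\big|\E\big[(I_j-\pi_j)\big(e^{\ii tS_{j-1}}-e^{\ii t(S_{j-1}-N_j)}\big)\big]\big|\\
&\leq|t|\,\E[(I_j+\pi_j)N_j]\leq2|t|\,\E[I_jN_j].
\end{align*}
The last step uses $\pi_j\pi_l\leq\E[I_jI_l]$: the probability of the common edge occurs twice on the left and once on the right. Taylor's formula gives $|1+z-e^z|\leq|z|^2$ for $\operatorname{Re}z\leq0$, so \eqref{step} yields
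\[
|\phi_j-e^{w\pi_j}\phi_{j-1}|\leq t^2\big(\pi_j^2+2\E[I_jN_j]\big).
\]
These errors add up, because $|e^{w\pi_j}|\leq1$. Moreover $\sum_j\pi_j^2\leq s_4^3=\eps^3$ and $2\sum_j\E[I_jN_j]=\Delta_3$. With $\mu=\sum_j\pi_j$, Proposition \ref{overlap} now gives
\[
|\phi_m-e^{w\mu}|\leq t^2(\eps^3+\Delta_3)=O(t^2\eps d^3).
\]

Let $\nu=d^3/6$. Then $Y_n=(S_m-\nu)/\sqrt\nu$, and $\mu=\nu+O(\eps d)$ by Proposition \ref{overlap}. Fix a real $u$ and take $t=u/\sqrt\nu$. We obtain
\begin{align*}
\E e^{\ii uY_n}&=\exp(w\mu-\ii t\nu)+O(\eps)\\
&=\exp\Big(\ii t(\mu-\nu)-\tfrac12\mu t^2+O(\mu|t|^3)\Big)+O(\eps)\longrightarrow e^{-u^2/2}.
\end{align*}
L\'evy's continuity theorem proves the lemma, and with it Theorem \ref{null}.
\end{proof}

\subsection{Proof of Theorem \ref{alt}}

Let $\eta_i=\theta_iZ_i$ and $R=d^{-1}\sum_i\theta_i^2Z_i$. Given $Z$, Proposition \ref{overlap} applies with
\[
\Omega=\rho\,\theta\theta^{\top}+(1-\rho)\,\eta\eta^{\top}.
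\]
Since \eqref{conc} is uniform in $\Omega$, it also holds unconditionally. Apart from zeros, the eigenvalues of $\Omega$ are the eigenvalues $\xi_1,\xi_2$ of the Gram matrix of $\sqrt\rho\,\theta$ and $\sqrt{1-\rho}\,\eta$. As $\theta^\top\theta=d$ and $\theta^\top\eta=\eta^\top\eta=dR$,
\[
\xi_1+\xi_2=d\big(\rho+(1-\rho)R\big),\qquad
\xi_1\xi_2=d^2\rho(1-\rho)R(1-R).
\]
It follows that $\tr\Omega^3=d^3\tau(R)$ and $(\tr\Omega^3)^2-\tr\Omega^6=2(\xi_1\xi_2)^3$. By \eqref{conc},
\begin{equation}\label{altexp}
U_3=d^3\tau(R)+O_p(d^{3/2}),\qquad
U_3^2-\kappa_nU_6=2(\xi_1\xi_2)^3+O_p(d^{9/2}).
\end{equation}

We have $\E R=r$ and $\Var R\leq\eps/d^2$, while $\lambda_n\to\infty$ forces $r(1-r)\gg d^{-1/2}$. So $R/r$ and $(1-R)/(1-r)$ tend to one in probability. The same holds for $\tau(R)/\tau(r)$, because $\tau$ is a cubic with nonnegative coefficients. Finally, $d^3\tau(r)\geq d^3\rho^3\geq\lambda_nd^{3/2}\gg d^{3/2}$. Thus \eqref{altexp} becomes
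\[
U_3=d^3\tau(r)\big(1+o_p(1)\big),\qquad
U_3^2-\kappa_nU_6=2\lambda_nd^{9/2}\big(1+o_p(1)\big).
\]
Substituting in \eqref{stat} gives the stated formula. Since $\tau(r)\leq1$, $T_n\to\infty$ in probability.
\qed

\end{document}
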